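# Nonparametric analysis of covariance with an arbitrary number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test the equality of $k$ regression functions on $[0,1]^d$ from independent samples of sizes $n_1,\dots,n_k\ge2$. The number $k$ may grow in any way with the total size $N$, as long as $\max_i n_i/N$ stays away from one. The errors are heteroscedastic, with variances bounded below and bounded fourth moments, and the design densities are bounded above and below. For a quadratic form in pooled residuals we prove a normal approximation, with an explicit error bound, under all bounded alternatives. Under the null hypothesis, for a Hölder regression function and suitable bandwidths, the studentized statistic is asymptotically standard normal without bias correction, and the wild bootstrap is valid.

For random designs and Hölder smoothness $s>d/4$ we show that the squared minimax separation rate is
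$$\frac1N\Big(\sum_{i=1}^k n_i^{d/(2s+d)}\Big)^{(2s+d)/(4s+d)},$$
and that the new test attains it. In this setting we also determine the price of adapting to $s$ over a compact interval, when the common part of the curves has smoothness at least $d/2$. For univariate quantile designs with all $n_i$ of order $n$, the squared rate is $(n\sqrt k)^{-4s/(4s+1)}+n^{-2s}$, for every $k$ and every $s>0$.

AMS Classification: Primary 62G10; Secondary 62G08, 62C20

Keywords and Phrases: Comparison of regression curves, many samples, minimax testing, adaptation, wild bootstrap.

## 1 Introduction

Suppose that a response is recorded together with a covariate in $k$ independent groups,
$$Y_{ij}=g_i(t_{ij})+\xi_{ij},\qquad j=1,\dots,n_i;\ i=1,\dots,k, \tag{1.1}$$
where $t_{ij}\in[0,1]^d$ and the errors $\xi_{ij}$ are centered with unknown, unequal variances. Before pooling the groups one would like to test
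$$H_0:\ g_1=\dots=g_k. \tag{1.2}$$
Let $N=\sum n_i$ and $\kappa_i=n_i/N$, and let $r_i$ be the design density of the $i$th group. We measure the departure from $H_0$ by
$$M^2=\min_g\sum_{i=1}^k\kappa_i\int(g_i-g)^2r_i . \tag{1.3}$$
The minimum is attained at $\bar g=\sum\kappa_ir_ig_i/\sum\kappa_ir_i$.

Early smoothing methods for (1.2) include those of Hall and Hart (1990) and Young and Bowman (1995). Our starting point is Theorem 2.1 of Dette and Neumeyer (2001). It assumes $d=1$, a fixed $k$, sample sizes proportional to $N$, continuous variance functions, and $g_i,r_i\in C^r$ with $r\ge2$. It shows that a difference of variance estimators with bandwidth $h$ is asymptotically normal. Under $H_0$ the rate is $N\sqrt h$, after two unknown bias terms have been subtracted. Under fixed alternatives the rate is $\sqrt N$ and the centering is $M^2$.

Munk, Neumeyer and Scholz (2007) increased the power by variance weighting. Other tests are due to Lavergne (2001), Neumeyer and Dette (2003), and Pardo-Fernández, Van Keilegom and González-Manteiga (2007). Recently Sun and Dubey (2026) obtained finite sample calibration bounds for two groups, together with optimality in a kernel distance. The minimax theory of smooth alternatives is due to Ingster (1993) and Spokoiny (1996) [see Abramovich et al. (2004) for several curves observed in white noise]. In all of this work the number of samples is fixed.

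Degras et al. (2012), Jin and Su (2013) and Lu, Cheng and Liu (2016) let the number of curves grow, but require each sample to be large. The closest optimality result that we know is that of Cai, Ke and Turner (2023), who find the detection boundary for comparing arbitrarily many groups of multinomial observations. Their problem has no covariate, no smoothness constraint and no unknown regression function to eliminate. To our knowledge, the optimal rate for (1.2) with general $k$ and general sample sizes has not been determined.

We replace the statistic of Dette and Neumeyer (2001) by one that does not estimate the individual curves. Theorems 2.1 and 2.2 give counterparts of both parts of their theorem. The null approximation holds uniformly in $k$, has no bias terms, and needs no continuity of the variances or the design densities. Theorem 2.4 gives a lower bound for all sample sizes satisfying (2.1) below, and shows that the test attains it under condition (2.9). For random designs this condition holds whenever the curves have smoothness $s>d/4$, and two observations per curve are then enough. Theorem 2.5 gives the rate for quantile designs with comparable sample sizes, without condition (2.9). Theorem 2.7 treats unknown smoothness.

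Several ingredients are borrowed. Kernel forms in residuals with the diagonal removed were used by Zheng (1996). Multiplying residuals from independent undersmoothed fits follows the idea of Newey and Robins (2018). The lower bounds use Ingster's random signs and Spokoiny's mixture over smoothness levels. The results are stated in Section 2 and proved in the appendix, Section 3.

## 2 Testing the equality of many regression functions

Fix a constant $L\ge3$ and an integer $p\ge0$. We assume
$$n_i\ge2,\qquad \kappa_i\le1-1/L,\qquad 1/L\le r_i\le L\qquad(i=1,\dots,k). \tag{2.1}$$
Given the design, the errors are independent, and their conditional moments satisfy
$$\mathbb E\xi_{ij}=0,\qquad \sigma_{ij}^2:=\mathbb E\xi_{ij}^2\ge1/L,\qquad \mathbb E\xi_{ij}^4\le L. \tag{2.2}$$
We consider two designs. The first is that of Dette and Neumeyer (2001).

**(F)** $d=1$ and $\int_0^{t_{ij}}r_i=j/n_i$. In this case put $N_*=\min_in_i$ and $\lambda=1$.

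**(R)** The $t_{ij}$ are independent, and $t_{ij}$ has density $r_i$. In this case put $N_*=N$ and $\lambda=\log N$.

For $0<s\le p+1$, let $\mathcal H^s$ be the Hölder ball of functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Since $p$ is arbitrary, every $s>0$ is covered.

Limits are taken as $N\to\infty$, and $k$, $n_i$, $r_i$, $g_i$ and the error laws may all depend on $N$. The positive constants $c,C$ depend only on $d,p,L$ and on the fixed exponents in the statement at hand.

### 2.1 A statistic without bias terms

For a dyadic number $h\in\{1,\frac12,\frac14,\dots\}$, partition $[0,1]^d$ into cubes of side $h$. Let $V_h$ be the space of functions that are polynomials of degree at most $p$ on each cube. We use a dyadic bandwidth $h_i$ for the $i$th sample and a smaller dyadic bandwidth $\delta$ for the pooled sample. The cubes of side $\delta$ are called *cells*.

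Under (R) let $w_i\equiv1$. Under (F) let $w_i=\{n_i(t_{ij}-t_{i,j-1})\}^{-1}$ on $(t_{i,j-1},t_{ij}]$, where $t_{i0}=0$. In both cases $w_i$ is known and $1/L\le w_i\le L$. Let $\mathcal B_i$ be an orthonormal basis of $V_{h_i}$ in $L^2(w_i)$, each of whose elements is supported on one cube, and put
$$K_i(t,t')=\sum_{\phi\in\mathcal B_i}\phi(t)\phi(t').$$

We index the pooled observations by $a,b\in\{1,\dots,N\}$. Let $P$ be the projection matrix of the least squares fit of $V_\delta$ to the pooled sample. Put $R=\mathrm{Id}-P$, so that $e=RY$ is the vector of residuals. Define
$$W_{ab}=\frac{K_i(t_a,t_b)}{n_i-1}$$
if $a$ and $b$ both belong to sample $i$ and lie in *different cells*, and $W_{ab}=0$ otherwise. With $A=RWR$, the statistic and its variance estimator are
$$T_N=e^TWe=Y^TAY,\qquad \hat\tau^2=2\sum_{a,b}A_{ab}^2e_a^2e_b^2. \tag{2.3}$$
We reject $H_0$ if
$$T_N>u_{1-\alpha}\,\hat\tau, \tag{2.4}$$
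where $0<\alpha<1/2$ and $u_{1-\alpha}$ is the standard normal quantile. The wild bootstrap statistic is $T_N^*=\sum A_{ab}e_ae_bv_av_b$, with independent symmetric signs $v_a$.

The matrix $R$ is block diagonal over cells. Hence $A_{ab}=0$ whenever $a$ and $b$ share a cell, and the error variances do not enter the mean of $T_N$. With $\mu=(g_i(t_{ij}))\in\mathbb R^N$, the mean and variance of $T_N$ given the design are
$$\theta=\mu^TA\mu,\qquad \tau^2=\tau_0^2+4\sum_a\sigma_a^2(A\mu)_a^2,\qquad\text{where }\ \tau_0^2=2\sum_{a,b}A_{ab}^2\sigma_a^2\sigma_b^2 .$$
Finally put $m_i=h_i^{-d}$, $D=\sum_im_i$, $\omega=\max_i(1+m_i/n_i)$ and
$$\eta=\frac{\lambda}{N_*\delta^d}+\max_i\Big(\frac\delta{h_i}\Big)^d+\frac{\lambda^2\omega^2}{D},\qquad \zeta=\frac{N\delta^{2\beta}}{\sqrt D}. \tag{2.5}$$
Here $\beta\in(0,p+1]$ is the smoothness of the common regression function. Ratios with a vanishing denominator are set to zero.

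**Theorem 2.1.** *Assume (2.1), (2.2), and (F) or (R).*

*(i) If $g_1=\dots=g_k\in\mathcal H^\beta$, then*
$$\sup_x\big|\mathbb P(T_N/\hat\tau\le x)-\Phi(x)\big|+\mathbb E\sup_x\big|\mathbb P^*(T_N^*/\hat\tau\le x)-\Phi(x)\big|\le C(\eta+\zeta)^{1/5},$$
*where $\mathbb P^*$ denotes probability given the data.*

*(ii) For arbitrary measurable $g_1,\dots,g_k$ bounded by $2L$,*
$$\sup_x\big|\mathbb P\big((T_N-\theta)/\tau\le x\big)-\Phi(x)\big|\le C\eta^{1/5}.$$
*Moreover, $cD\le\tau_0^2\le CD$ with probability at least $1-C\eta^{1/2}$.*

Part (ii) covers local alternatives, fixed alternatives and everything in between. Under smoothness assumptions the centering can be replaced by $NM^2$.

**Theorem 2.2.** *Assume (2.1), (2.2) and (F). Let $h_i=h$ and $g_i,r_i\in\mathcal H^s$ for all $i$, where $1<s\le p+1$. If $\liminf M>0$ and*
$$\sqrt N\,\big\{h^{2s}+\delta/h+(N_*\delta)^{-2}\big\}\to0, \tag{2.6}$$
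*then*
$$\frac{\sqrt N\,(T_N/N-M^2)}{\gamma_N}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad \gamma_N^2=\frac4N\sum_{i,j}\sigma_{ij}^2(g_i-\bar g)^2(t_{ij}).$$

**Remark 2.3.** Consider design (F) with fixed $k$, $n_i\asymp N$ and $h_i=h$. Then $\tau_0\asymp h^{-1/2}$, so that $T_N/N$ has the familiar null rate $N\sqrt h$. A choice of $\delta$ with $\eta+\zeta\to0$ exists as soon as
$$h\to0,\qquad Nh\to\infty,\qquad N^{1-2\beta}\sqrt h\to0 .$$
These conditions can be met for every $\beta>1/4$, and the last one is redundant for $\beta\ge1/2$.

Now let $g_i,r_i\in C^r$ with $2\le r\le p+1$, and take $h\asymp N^{-2/(4r+1)}$ and $\delta\asymp N^{-0.74}$. Then both theorems apply. For continuous variance functions, $\gamma_N^2$ converges to the variance under the alternative in Theorem 2.1 of Dette and Neumeyer (2001).

### 2.2 Optimal separation rates

Let $\mathcal G_0$ be the set of models with $g_1=\dots=g_k\in\mathcal H^\beta$. Let $\mathcal G_s(x)$ be the set of models with
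$$g_i=g+f_i,\qquad g\in\mathcal H^\beta,\qquad f_1,\dots,f_k\in\mathcal H^s,\qquad M\ge x.$$
In both sets the error laws range over (2.2). The minimax risk against a set $\mathcal G$ of alternatives is
$$\mathcal R(\mathcal G)=\inf_\varphi\Big\{\sup_{\mathcal G_0}\mathbb E\varphi+\sup_{\mathcal G}\mathbb E(1-\varphi)\Big\}.$$
The infimum runs over all tests, including those that use the $r_i$. The tests that we construct do not use them.

For $\ell\ge1$ define
$$S_s=\sum_{i=1}^kn_i^{d/(2s+d)},\qquad \rho^2(s,\ell)=\frac{S_s}N\Big(\frac\ell{S_s}\Big)^{2s/(4s+d)},\qquad h_i^*=n_i^{-1/(2s+d)}\Big(\frac\ell{S_s}\Big)^{1/(4s+d)}. \tag{2.7}$$
Write $\rho(s)=\rho(s,1)$. Its square is the expression displayed in the abstract. We take for $h_i$ and $\delta$ the largest dyadic numbers with
$$h_i\le\max\{h_i^*,\rho(s,\ell)^{1/s}\},\qquad N_*\delta^d\le\exp\sqrt{\log N}. \tag{2.8}$$
The upper bound requires that the common function can be eliminated accurately enough. We assume that for some fixed $\epsilon>0$ and all large $N$,
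$$\rho(s)\ge N^\epsilon N_*^{-\min(\beta,s)/d}. \tag{2.9}$$

**Theorem 2.4.** *Assume (2.1), and (F) or (R). Let $s,\beta\in(0,p+1]$.*

*(i) If $x_N\to0$, then $\mathcal R(\mathcal G_s(x_N\rho(s)))\to1$.*

*(ii) Assume also (2.9), and use the bandwidths (2.8) with $\ell=1$. Then the rejection probability of the test (2.4) tends to $\alpha$ uniformly on $\mathcal G_0$. If $x_N\to\infty$, it tends to one uniformly on $\mathcal G_s(x_N\rho(s))$.*

Since $S_s\ge N^{d/(2s+d)}$, we always have $\rho(s)\ge N^{-2s/(4s+d)}$. Under (R), condition (2.9) therefore holds for all $k$ and all sample sizes if
$$s>d/4\qquad\text{and}\qquad\beta>2sd/(4s+d).$$
Given the first inequality, $\beta\ge\min(s,d/2)$ implies the second. If the $n_i$ are bounded, then (2.9) holds under (R) for all $\beta=s>0$ and all $d$, and $\rho(s)\asymp k^{-s/(4s+d)}$.

For fixed designs with comparable sample sizes we can dispense with (2.9).

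**Theorem 2.5.** *Assume (2.1), (F), $n\le n_i\le Ln$ for all $i$, and $0<s\le\beta\le p+1$. Put*
$$\bar\rho=(n\sqrt k)^{-2s/(4s+1)}+n^{-s}.$$
*Then $\mathcal R(\mathcal G_s(x_N\bar\rho))$ tends to one if $x_N\to0$, and to zero if $x_N\to\infty$.*

**Remark 2.6.** Under (F), further curves stop improving the rate once $k$ exceeds $n^{4s-1}$. Under (R) there is no such barrier. Cai and Yuan (2011) found a similar contrast between common and independent designs in the estimation of a mean function.

The rate is not determined by $N$ and $k$. For example, take (R) with $d=s=\beta=1$ and $k\asymp N^{1/3}$. Equal sample sizes give $\rho^2\asymp N^{-2/3}$. Two equally large samples together with $k-2$ samples of size two give $\rho^2\asymp N^{-4/5}$.

### 2.3 Unknown smoothness

Fix $0<s_0<s_1\le p+1$ and put $\ell_N=\log\log N$. Let $\mathcal S$ be the grid of points $s_0+j/\log N$, $j=0,1,\dots$, that lie in $[s_0,s_1]$. For each $s\in\mathcal S$, perform the test (2.4) at level $\alpha/|\mathcal S|$, using the bandwidths (2.8) with $\ell=\ell_N$. The *adaptive test* rejects if one of these tests rejects.

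**Theorem 2.7.** *Assume (2.1), and (F) or (R). Let $\mathcal G(x)=\bigcup_{s_0\le s\le s_1}\mathcal G_s(x\rho(s,\ell_N))$.*

*(i) If $x_N\to0$, then $\mathcal R(\mathcal G(x_N))\to1$.*

*(ii) Assume that (2.9) holds uniformly in $s\in[s_0,s_1]$. Then the adaptive test has size at most $\alpha+o(1)$ on $\mathcal G_0$. If $x_N\to\infty$, its power tends to one uniformly on $\mathcal G(x_N)$.*

Under (2.9), adaptation thus costs exactly the factor $(\log\log N)^{s/(4s+d)}$, whatever the number and the sizes of the samples.

**Remark 2.8.** The lower bounds use standard normal errors under (F) and binary responses under (R). If $s>d/4$ (or $s_0>d/4$), they also hold under (R) with heteroscedastic normal errors; see the end of Section 3.5. When (2.9) fails, we determine the minimax rate only in the setting of Theorem 2.5. We do not claim that the exponent $1/5$ in Theorem 2.1 is optimal.

## 3 Appendix: Proofs

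### 3.1 Preliminaries

In the lemmas below we assume $\eta\le\eta_0$ for a small constant $\eta_0$, since otherwise Theorem 2.1 is trivial. Then
$$\delta\le1/2,\qquad V_{h_i}\subset V_\delta,\qquad N_*\delta^d\ge1,\qquad D\le N^2,\qquad 1/N\le\eta .$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Lebesgue $L^2$-norm of a function, and $\|\cdot\|_I$ for the $L^2$-norm on a set $I$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Absolute values of matrices and vectors are taken entrywise. A family $f=(f_1,\dots,f_k)$ of functions also denotes the vector $(f_i(t_{ij}))\in\mathbb R^N$.

A polynomial $u$ of degree at most $p$ on a cube $I$ of side $h$ satisfies $\sup_I|u|\le Ch^{-d/2}\|u\|_I$. Hence $|K_i|\le Cm_i$. Also $K_i(t,t')=0$ unless $t$ and $t'$ share a cube of side $h_i$. By Taylor's formula, every function in $\mathcal H^s$ is within uniform distance $Ch^s$ of $V_h$.

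Under (F), each interval $(t_{i,j-1},t_{ij}]$ has mass $1/n_i$ under both $r_i$ and $w_i$. For a function $\psi$ with total variation $\mathrm{TV}(\psi)$ it follows that
$$\Big|\sum_j\psi(t_{ij})-n_i\int\psi r_i\Big|\le\mathrm{TV}(\psi), \tag{3.1}$$
and the same holds with $w_i$ in place of $r_i$. In particular, if $u,u'\in V_\delta$ are supported on a cell $I$, then
$$\Big|\sum_j(uu')(t_{ij})-n_i\int uu'r_i\Big|\le C\delta^{-1}\|u\|_I\|u'\|_I. \tag{3.2}$$
Under (R), Hoeffding's variance formula gives, for a symmetric kernel $\psi$,
$$\operatorname{Var}\Big(\frac1{n_i-1}\sum_{j\ne l}\psi(t_{ij},t_{il})\Big)\le4n_i\,\mathbb E\big\{\mathbb E[\psi(t_{i1},t_{i2})\mid t_{i1}]^2\big\}+4\,\mathbb E\psi^2(t_{i1},t_{i2}). \tag{3.3}$$

The operator norm of $W$ can be large when some samples are small. We therefore work with the seminorm $\|x\|_W^2=\sum_ax_a^2\sum_b|W_{ab}|$. By the Cauchy–Schwarz inequality,
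$$|x^TWy|\le\|x\|_W\|y\|_W,\qquad\|Wx\|^2\le\|W\|_\infty\|x\|_W^2. \tag{3.4}$$

For a cell $I$, let $\mathcal F_I$ be the $\sigma$-field generated by the indices and positions of the design points in $I$. Call a random vector $x$ *local* if $x_a1\{t_a\in I\}$ is $\mathcal F_I$-measurable for all $a$ and $I$. For a nonrandom family $f$, the vectors $f$, $Pf$ and $Rf$ are local.

Let $\mathcal A_I$ be an orthonormal basis in $L^2(I)$ of the polynomials of degree at most $p$, extended by zero outside $I$. Let $\Omega_I\in\mathcal F_I$ be the event that all eigenvalues of the Gram matrix
$$\Gamma_I=\Big(\sum_a\psi(t_a)\psi'(t_a)\Big)_{\psi,\psi'\in\mathcal A_I}$$
lie in $[N/(2L),2LN]$.

**Lemma 3.1.** *(a) Every local vector satisfies $\mathbb E\|x\|_W^2\le C\,\mathbb E\|x\|^2$.*

*(b) There is an event $\Omega\subset\bigcap_I\Omega_I$, determined by the design, with $\mathbb P(\Omega)\ge1-C\eta$, on which*
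$$\max_aP_{aa}\le C\eta,\qquad\|R\|_\infty\le C,\qquad\|W\|_\infty+\|A\|_\infty\le C\lambda\omega,$$
$$\sum_{a,b}|W_{ab}|\le CN,\qquad\|A\|_F^2\le\|W\|_F^2\le CD.$$
*Under (F) this event always occurs, and $\lambda\omega\le2$.*

**Proof.** The matrix $\bar\Gamma_I=(\sum_in_i\int\psi\psi'r_i)_{\psi,\psi'\in\mathcal A_I}$ has its eigenvalues in $[N/L,LN]$.

*Design (F).* Here $m_i\le1/\delta\le n_i$, so $\omega\le2$. A cube of side $h_i$ contains at most $Ln_ih_i+1\le Cn_ih_i$ points of sample $i$. A row of $W$ belonging to this sample therefore has absolute sum at most $C$ and sum of squares at most $Cm_i/n_i$. This gives (a) and the bounds on $W$. By (3.2), the entries of $\Gamma_I-\bar\Gamma_I$ are bounded by $Ck/\delta\le CN\eta$, so $\Omega_I$ occurs.

*Design (R).* Given $\mathcal F_I$, each point outside $I$ has a density bounded by $2L^2$. For $t_a\in I$ in sample $i$ we obtain
$$\mathbb E\Big[\sum_b|W_{ab}|\ \Big|\ \mathcal F_I\Big]\le2L^2\int|K_i(t_a,t)|\,dt\le C .$$
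This proves (a).

An entry of $\Gamma_I$ is a sum of independent terms bounded by $C\delta^{-d}$, with total variance at most $CN\delta^{-d}$, and $\mathbb E\Gamma_I=\bar\Gamma_I$. There are at most $N$ cells. By Bernstein's inequality, some $\Omega_I$ fails with probability at most $CN\exp(-cN\delta^d)\le C/N$.

By the same inequality, a given cube of side $h_i$ contains more than $C(n_i/m_i+\log N)$ points of sample $i$ with probability at most $N^{-3}$. There are $D\le N^2$ pairs of a sample and a cube. Hence $\|W\|_\infty\le C\lambda\omega$ with probability at least $1-1/N$.

Next, let $U_i$ be the statistic in (3.3) with $\psi(t,t')=m_i1\{t,t'\text{ share a cube of side }h_i\}$. The $U_i$ are independent, with $\mathbb EU_i\le Ln_i$ and $\operatorname{Var}U_i\le C(n_i+m_i)\le C\omega n_i$. Moreover,
$$\sum_{a,b}|W_{ab}|\le C\sum_iU_i,\qquad\|W\|_F^2\le C\sum_i\frac{m_i}{n_i}U_i.$$
The two sums on the right have means at most $LN$ and $LD$, and variances at most $C\omega N$ and $C\omega^2D$. By Chebyshev's inequality, the asserted bounds fail with probability at most $C(\omega/N+\omega^2/D)$. This is at most $C\eta$, because $\omega\le2\delta^{-d}$.

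*Both designs.* On $\Omega_I$ we have $|P_{ab}|\le C/(N\delta^d)$ for $t_a,t_b\in I$. Evaluating the quadratic form $\Gamma_I$ at the constant function shows that $I$ contains at most $2LN\delta^d$ points. The bounds on $P$ and $R$ follow, and so do those on $A=RWR$. □

The next lemma is the main step. It shows that the pooled fit does not absorb the differences between the curves, even if the densities are discontinuous and most cubes contain no point of a given sample.

**Lemma 3.2.** *Let $f_i\in V_{h_i}$ be nonrandom, with $\|f_i\|_\infty^2\le B$. Put*
$$F^2=\sum_in_i\|f_i\|^2>0,\qquad G^2=\min_{u\in L^2}\sum_in_i\|f_i-u\|^2.$$
*Then $f^TAf\ge G^4/(L^3F^2)-Z$, where $Z\ge0$ and*
$$\mathbb E[Z1_\Omega]\le C\big(\eta^{1/2}F^2+(B\omega)^{1/2}F\big).$$

**Proof.** Let $u$ minimize $\sum n_i\int(f_i-u)^2r_i$ over $V_\delta$, and put $\nu_i=f_i-u\in V_\delta$. Then $Rf=R\nu$, $\sum n_i\|\nu_i\|^2\le L^2F^2$, and
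$$\sum_in_i\int\nu_i\psi\,r_i=0\qquad\text{for all }\psi\in V_\delta. \tag{3.5}$$
The minimization is a separate orthogonal projection on each cell. Thus $\|u\|_I^2\le L^2B\delta^d$, and hence $\|\nu_i\|_\infty^2\le CB$.

*Step 1: the leading term.* Let
$$\Theta=\sum_in_i\sum_{\phi\in\mathcal B_i}\Big(\int\phi\,\nu_ir_i\Big)^2 .$$
We use (3.5) with $\psi=u$, expand $f_i$ in the basis $\mathcal B_i$, and apply the Cauchy–Schwarz inequality:
$$G^2/L\le\sum_in_i\int\nu_i^2r_i=\sum_in_i\int f_i\nu_ir_i\le(LF^2\Theta)^{1/2}.$$
So $\Theta\ge G^4/(L^3F^2)$, and we may take
$$Z=(\Theta-\nu^TW\nu)_++|f^TAf-\nu^TW\nu| .$$

*Step 2: the first term of $Z$.* Under (R), $\mathbb E\nu^TW\nu$ differs from $\Theta$ only by the contribution of pairs $(t,t')$ in the same cell. In absolute value this contribution is at most
$$C\sum_in_im_i\sum_I\Big(\int_I|\nu_i|\Big)^2\le C\sum_in_im_i\delta^d\|\nu_i\|^2\le C\eta F^2.$$
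Since $\int|K_i(t,t')|\,dt'\le C$ and $\int K_i^2(t,t')\,dt'\le Cm_i$, formula (3.3) gives
$$\operatorname{Var}(\nu^TW\nu)\le CB\sum_i(n_i+m_i)\|\nu_i\|^2\le CB\omega F^2.$$

Under (F), let $\phi\in\mathcal B_i$ be supported on the cube $J$. Summing (3.2) over the cells in $J$ gives
$$\Big|\sum_j(\phi\nu_i)(t_{ij})-n_i\int\phi\,\nu_ir_i\Big|\le C\delta^{-1}\|\nu_i\|_J .$$
Also $|\int\phi\,\nu_ir_i|\le C\|\nu_i\|_J$. Therefore
$$\sum_i\frac1{n_i-1}\sum_{\phi\in\mathcal B_i}\Big(\sum_j(\phi\nu_i)(t_{ij})\Big)^2\ge\Theta-\frac C\delta\sum_i\|\nu_i\|^2\ge\Theta-C\eta F^2.$$
The left side is $\nu^TW\nu$ plus the terms from pairs in the same cell. A cell contains at most $Cn_i\delta$ points of sample $i$. These terms are thus bounded by $C\sum_im_i\delta\sum_j\nu_i^2(t_{ij})$, which is at most $C\eta F^2$ by (3.2).

In both designs the first term of $Z$ satisfies the required bound.

*Step 3: the second term of $Z$.* For $\psi\in\mathcal A_I$ we claim that
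$$\mathbb E\Big(\sum_a\psi(t_a)\nu_a\Big)^2\le CN\eta\sum_in_i\|\nu_i\|_I^2. \tag{3.6}$$
Under (R), the sum is centered by (3.5), and its variance is at most $C\delta^{-d}\sum n_i\|\nu_i\|_I^2$. Under (F), the sum is bounded by $C\delta^{-1}\sum_i\|\nu_i\|_I$ in view of (3.2) and (3.5). The Cauchy–Schwarz inequality and $\sum1/n_i\le N/N_*^2$ then give (3.6).

Let $x$ equal $P\nu$ on the cells $I$ for which $\Omega_I$ occurs, and zero elsewhere. This vector is local, and
$$\|x\|^2\le\frac{2L}N\sum_I\sum_{\psi\in\mathcal A_I}\Big(\sum_a\psi(t_a)\nu_a\Big)^2 .$$
By (3.6) and Lemma 3.1(a), $\mathbb E\|x\|_W^2\le C\eta F^2$. Likewise $\mathbb E\|\nu\|_W^2\le CF^2$. On $\Omega$ we have $f^TAf=(\nu-x)^TW(\nu-x)$. Now (3.4) yields
$$\mathbb E\big[|f^TAf-\nu^TW\nu|1_\Omega\big]\le C\eta^{1/2}F^2. \qquad\square$$

**Lemma 3.3.** *There is an event $\Omega^*\subset\Omega$, determined by the design, with $\mathbb P(\Omega^*)\ge1-C\eta^{1/2}$, on which $\|A\|_F^2\ge cD$.*

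**Proof.** Apply Lemma 3.2 to
$$f_i=(n_i-1)^{-1/2}\sum_{\phi\in\mathcal B_i}v_{i\phi}\,\phi ,$$
and let $\mathbb E_v$ denote the average over all choices of signs $v_{i\phi}=\pm1$. Here $cD\le F^2\le CD$, and we may take $B=C\omega$. Since $G^2=F^2-N\|\sum\kappa_if_i\|^2$, assumption (2.1) gives
$$\mathbb E_vG^2=\sum_i(1-\kappa_i)\,n_i\,\mathbb E_v\|f_i\|^2\ge cD.$$
If $a$ and $b$ lie in different cells, then $\mathbb E_vf_af_b=W_{ab}$. Otherwise $A_{ab}=0$. By Jensen's inequality,
$$\|A\|_F\|W\|_F\ge\sum_{a,b}A_{ab}W_{ab}=\mathbb E_vf^TAf\ge cD-\mathbb E_vZ.$$
Moreover, $\mathbb E[1_\Omega\mathbb E_vZ]\le C(\eta^{1/2}D+\omega\sqrt D)\le C\eta^{1/2}D$. Markov's inequality and the bound $\|W\|_F^2\le CD$ on $\Omega$ complete the proof. □

### 3.2 Proof of Theorem 2.1

We use the following inequality of Heyde and Brown (1970). Let $X_1,\dots,X_N$ be martingale differences with $\sum\mathbb EX_a^2=1$, and let $V$ be the sum of their conditional variances. Then, with an absolute constant $C$,
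$$\sup_x\Big|\mathbb P\Big(\sum_aX_a\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_a\mathbb EX_a^4+\mathbb E(V-1)^2\Big)^{1/5}.$$

**Lemma 3.4.** *Let $\xi_1,\dots,\xi_N$ be independent and centered, with fourth moments at most $L$. Let $A$ be any nonrandom symmetric matrix with zero diagonal, and let $y\in\mathbb R^N$. If $Q=\xi^TA\xi+2y^T\xi$ has variance $\tau^2>0$, then*
$$\sup_x|\mathbb P(Q/\tau\le x)-\Phi(x)|\le C\Big(\frac{\sum_ay_a^4+\big\||A|\,|y|\big\|^2+\operatorname{tr}|A|^4}{\tau^4}\Big)^{1/5}.$$

**Proof.** Let $A_0$ be the strictly lower triangular part of $A$, and let $\Sigma$ be the covariance matrix of $\xi$. Then $Q$ is the sum of the martingale differences $X_a=2\xi_a(y+A_0\xi)_a$. They satisfy
$$\sum_a\mathbb EX_a^4\le C\sum_a\Big\{y_a^4+\Big(\sum_bA_{ab}^2\Big)^2\Big\}\le C\Big(\sum_ay_a^4+\operatorname{tr}|A|^4\Big).$$
The conditional variances add up to $4(y+A_0\xi)^T\Sigma(y+A_0\xi)$. This sum has mean $\tau^2$ and variance at most
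$$C\big(\|A_0^T\Sigma y\|^2+\|A_0^T\Sigma A_0\|_F^2\big).$$
Entrywise, $|A_0^T\Sigma y|\le C|A|\,|y|$ and $|A_0^T\Sigma A_0|\le C|A|^2$. Now apply the inequality of Heyde and Brown to $X_a/\tau$. □

By Lemma 3.3 it suffices to prove the theorem conditionally on a design in $\Omega^*$. Expectations in the rest of this subsection are conditional on such a design. The bounds $cD\le\tau_0^2\le CD$ follow from Lemmas 3.1 and 3.3.

**Proof of (ii).** Apply Lemma 3.4 with $y=A\mu$. We have $\max_a|y_a|\le2L\|A\|_\infty$, and the operator norm of $|A|$ is at most $\|A\|_\infty$. The numerator in the lemma is therefore at most
$$C\|A\|_\infty^2(\|y\|^2+\|A\|_F^2)\le C\lambda^2\omega^2\tau^2.$$
Since $\tau^2\ge cD$, the assertion follows. □

**Proof of (i).** Put $\bar\eta=\eta+\zeta$, which we may assume to be small. As $R$ annihilates $V_\delta$ and $\|R\|_\infty\le C$, all entries of $R\mu$ are bounded by $C\delta^\beta$. Lemma 3.1 and (3.4) give
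$$|\theta|\le CN\delta^{2\beta},\qquad\|A\mu\|^2\le C\lambda\omega N\delta^{2\beta}. \tag{3.7}$$
Hence $|\theta|/\tau\le C\zeta$ and $0\le\tau^2/\tau_0^2-1\le C\zeta$.

We turn to $\hat\tau$. From $e-\xi=R\mu-P\xi$ and $\delta^{2\beta}\le\zeta$ we get
$$\mathbb E(e_a-\xi_a)^2\le C(\delta^{2\beta}+P_{aa})\le C\bar\eta.$$
If $A_{ab}\ne0$, the pairs $(e_a,\xi_a)$ and $(e_b,\xi_b)$ belong to different cells and are independent. Thus $\mathbb E|e_a^2e_b^2-\xi_a^2\xi_b^2|\le C\bar\eta^{1/2}$. Expanding in the centered variables $\xi_a^2-\sigma_a^2$ gives
$$\operatorname{Var}\Big(\sum_{a,b}A_{ab}^2\xi_a^2\xi_b^2\Big)\le C\sum_a\Big(\sum_bA_{ab}^2\Big)^2\le C\|A\|_\infty^2\|A\|_F^2\le C\eta\tau_0^4.$$
It follows that $\mathbb E|\hat\tau^2/\tau_0^2-1|\le C\bar\eta^{1/2}$. By Markov's inequality,
$$|\hat\tau/\tau-1|\le C\bar\eta^{1/4}\qquad\text{with probability at least }1-C\bar\eta^{1/4}. \tag{3.8}$$
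For $|y|\le1/2$ we have $\sup_x|\Phi(x(1+y)+y')-\Phi(x)|\le C(|y|+|y'|)$. The bound for $T_N/\hat\tau$ now follows from (ii), (3.8) and $|\theta|/\tau\le C\zeta$.

For the bootstrap, apply Lemma 3.4 to the signs $v_a$ and the matrix $A^*_{ab}=A_{ab}e_ae_b$, with $y=0$. The variance is $\hat\tau^2$, and
$$\operatorname{tr}|A^*|^4=\sum_{a,b,a',b'}|A_{ab}A_{ba'}A_{a'b'}A_{b'a}|\,e_a^2e_b^2e_{a'}^2e_{b'}^2.$$
In a nonzero term, neighbouring indices lie in different cells. So no cell contains more than two of the four indices, counted with multiplicity. Residuals in different cells are independent, and $\mathbb Ee_a^4\le C$ because $\|R\|_\infty\le C$. Hence
$$\mathbb E\operatorname{tr}|A^*|^4\le C\operatorname{tr}|A|^4\le C\eta\tau_0^4 .$$
Jensen's inequality and (3.8) finish the proof. □

### 3.3 Proof of Theorem 2.2

Let $\Delta$ be the expression in braces in (2.6). That condition implies $\eta\to0$. By Theorem 2.1(ii), it suffices to show that
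$$\theta=NM^2+O(N\Delta),\qquad \tau^2/(N\gamma_N^2)\to1 .$$

The function $\bar g$ is a ratio of convex combinations of the $r_ig_i$ and of the $r_i$, and its denominator is at least $1/L$. So $\bar g$ and $\nu_i=g_i-\bar g$ have Hölder norms of order $s$ that are bounded uniformly in $k$. Thus
$$R\mu=\nu-P\nu+z,\qquad\max_a|z_a|\le C\delta^s\le C\delta/h.$$
Since $\sum n_ir_i\nu_i\equiv0$, inequality (3.1) gives $|\sum_a\psi(t_a)\nu_a|\le Ck\delta^{-1/2}$ for $\psi\in\mathcal A_I$. As $\Omega_I$ occurs, we obtain
$$\max_a|(P\nu)_a|\le \frac{Ck}{N\delta}\le \frac C{N_*\delta}. \tag{3.9}$$

Let $\Pi_i$ be the projection onto $V_h$ in $L^2(w_i)$. It is bounded in the supremum norm, so $\|\Pi_i\nu_i-\nu_i\|_\infty\le Ch^s$. The functions $K_i(t,\cdot)\nu_i$ and $\nu_i\Pi_i\nu_i$ have total variation at most $C/h$. We apply (3.1) to the first of them, and note that the omitted cell contributes $O(\delta/h)$. For $a$ in sample $i$ this gives
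$$(W\nu)_a=\Pi_i\nu_i(t_a)+O(\delta/h)=\nu_a+O(h^s+\delta/h). \tag{3.10}$$
Next we apply (3.1) to $\nu_i\Pi_i\nu_i$, using $k/h\le N\delta/h$. We also apply it to $\nu_i^2$, once with $w_i$ and once with $r_i$. The result is
$$\nu^TW\nu=\sum_in_i\int\{\nu_i^2-(\nu_i-\Pi_i\nu_i)^2\}w_i+O(N\delta/h)=NM^2+O(N\Delta).$$
Since $(P\nu)^T\nu=\|P\nu\|^2$, the bounds (3.9) and (3.10) give $(P\nu)^TW\nu=O(N\Delta)$. The remaining terms of $\theta=(R\mu)^TW(R\mu)$ are $O(N\Delta)$ because $\|W\|_\infty\le C$. This proves the expansion of $\theta$.

The same estimates show that $A\mu=RWR\mu=\nu+o(1)$, uniformly in the entries. Also $\tau_0^2/N\le C/(N_*h)\to0$. Hence $\tau^2/N=\gamma_N^2+o(1)$. Finally, (3.1) gives $\gamma_N^2\ge cM^2-C/N_*$, which is bounded away from zero for large $N$. □

### 3.4 Proofs of the upper bounds

**Lemma 3.5.** *Let $g_i=g+f_i$ with $g\in\mathcal H^\beta$ and $f_i\in\mathcal H^s$. Put*
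$$X=NM^2>0,\qquad H^2=N\delta^{2\beta}+\sum_in_ih_i^{2s}.$$
*There is a constant $c_0>0$ such that, for all $y\ge0$,*
$$\mathbb P(T_N\le c_0X)\le C\Big(\eta+\frac{H^2+\sqrt D}X\Big)^{1/2},\qquad\mathbb P(y\hat\tau>c_0X)\le C\Big(\eta+\frac{y^2D}{X^2}\Big).$$

**Proof.** On $\Omega$, the residuals have bounded conditional second moments and are conditionally independent across cells. Hence $\mathbb E[\hat\tau^21_\Omega]\le CD$, which gives the second bound.

For the first bound we may assume that $(H^2+\sqrt D)/X$ is smaller than a suitable constant. Let $\bar f=\sum\kappa_if_i$. Then
$$F_0^2:=\sum_in_i\|f_i-\bar f\|^2=\min_u\sum_in_i\|g_i-u\|^2\in[X/L,LX].$$
Choose $f_i^\circ\in V_{h_i}$ within uniform distance $Ch_i^s$ of $f_i-\bar f$. For the family $f^\circ$, the quantities of Lemma 3.2 satisfy
$$B\le C,\qquad F\le F_0+CH\le2F_0,\qquad G\ge F_0-CH\ge F_0/2.$$
Thus $f^{\circ T}Af^\circ\ge cX-Z$, where $\mathbb E[Z1_\Omega]\le C(\eta^{1/2}X+\sqrt{\omega X})$.

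Put $z=\mu-f^\circ$. In sample $i$ this vector equals the common function $g+\bar f$, up to an error of at most $Ch_i^s$. Since $R$ is a contraction that annihilates $V_\delta$, and $\delta\le h_i$, we have $\|Rz\|^2\le CH^2$. Lemma 3.1(a) gives
$$\mathbb E\|Rz\|_W^2\le CH^2,\qquad \mathbb E\|Rf^\circ\|_W^2\le CX .$$
By (3.4) and Lemma 3.1(b),
$$\mathbb E|\theta-f^{\circ T}Af^\circ|\le CH\sqrt X,\qquad\mathbb E[(\xi^TA\mu)^21_\Omega]\le C\lambda\omega X,\qquad\mathbb E[(\xi^TA\xi)^21_\Omega]\le CD.$$
Now $T_N=\theta+2\xi^TA\mu+\xi^TA\xi$ and $\lambda\omega\le\sqrt D$. It follows that $T_N\ge cX-Z'$, where $Z'\ge0$ and
$$\mathbb E[Z'1_\Omega]\le CX\Big(\eta+\frac{H^2+\sqrt D}X\Big)^{1/2}.$$
Markov's inequality gives the first bound. □

**The bandwidths (2.8).** Let $\ell\in\{1,\ell_N\}$, and write $q=d/(2s+d)$, $S=S_s$ and $\rho=\rho(s,\ell)$. We have $N^q\le S\le N$, so $\rho\le1$ and $h_i^*\le1$ for large $N$. Direct calculation gives
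$$\sum_in_i(h_i^*)^{2s}=N\rho^2,\qquad\ell\sum_i(h_i^*)^{-d}=(N\rho^2)^2,\qquad\sum_in_i^2(h_i^*)^{4s+d}=\ell. \tag{3.11}$$
Hence $\sum n_ih_i^{2s}\le2N\rho^2$ and $\ell D\le C(N\rho^2)^2$.

For a lower bound on $D$ we use Hölder's inequality,
$$S\le\Big(\sum_in_ih_i^{2s}\Big)^q\Big(\sum_ih_i^{-d}\Big)^{1-q},$$
which is an equality for $h_i=h_i^*$. Passing from $h_i^*$ to $h_i$ at most doubles the first sum. Therefore $D\ge c\sum(h_i^*)^{-d}$, and
$$\sqrt{\ell D}\asymp N\rho^2,\qquad D\asymp S(S/\ell)^{d/(4s+d)}. \tag{3.12}$$

Since $\omega\le C(S/\ell)^{d/(4s+d)}$, we get $\omega^2/D\le CS^{-4s/(4s+d)}\le CN^{-c}$. Condition (2.9) gives $\delta^{\min(\beta,s)}\le N^{-\epsilon/2}\rho$ for large $N$. In particular $\delta<1$, so that $N_*\delta^d\ge2^{-d}\exp\sqrt{\log N}$. It also follows that $(\delta/h_i)^s\le CN^{-\epsilon/2}$ and $\zeta\le C\sqrt\ell\,N^{-\epsilon}$. Altogether,
$$\eta+\zeta\le C(\log N)\exp(-\sqrt{\log N}),\qquad H^2+\sqrt{\ell D}\le CN\rho^2. \tag{3.13}$$
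Under the assumption of Theorem 2.7(ii), these estimates are uniform in $s\in[s_0,s_1]$.

**Proof of Theorem 2.4(ii).** Use (3.13) with $\ell=1$. The level follows from Theorem 2.1(i). The power follows from Lemma 3.5 with $y=u_{1-\alpha}$. □

**Proof of Theorem 2.7(ii).** We have $|\mathcal S|\le C\log N$. By Theorem 2.1(i), (3.13) and a union bound, the size is at most $\alpha+o(1)$.

Given $s$, choose $s'\in\mathcal S$ with $s-1/\log N\le s'\le s$. The derivative of $\log\rho(s,\ell_N)$ with respect to $s$ is $O(\log N)$. Hence $\rho(s',\ell_N)\le C\rho(s,\ell_N)$. Apply Lemma 3.5 with the bandwidths belonging to $s'$ and with $y=u_{1-\alpha/|\mathcal S|}\le C\sqrt{\ell_N}$. Since $h_i^{2s}\le h_i^{2s'}$, both probabilities in that lemma tend to zero by (3.13). □

**Proof of Theorem 2.5: the upper bound.** Let $x_N\to\infty$. If the alternative is empty, the test that never rejects has risk zero. Otherwise $x_N\bar\rho\le C$. Put $y_N=x_N^{1/(4s)}$, and choose
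$$\delta\asymp y_N/n,\qquad h_i=h\asymp y_N^2\,\bar\rho^{1/s}.$$
Then $h^s\asymp x_N^{1/2}\bar\rho\to0$, $\delta/h\le C/y_N$ and $n\delta\to\infty$. Hence $\eta\to0$. Since $\beta\ge s$ and $h\ge c(n\sqrt k)^{-2/(4s+1)}$,
$$H^2+\sqrt D\le CNh^{2s}\le CNx_N\bar\rho^2.$$

Reject if $T_N>c_0Nx_N^2\bar\rho^2$. By Lemma 3.5 the power tends to one. Under $H_0$, (3.7) gives $\mathbb E|T_N|\le|\theta|+\tau\le C(H^2+\sqrt D)$. The size is therefore $O(1/x_N)$. □

### 3.5 Proofs of the lower bounds

**The prior.** Let dyadic numbers $h_1,\dots,h_k$ be given. We first split the samples into two sets, each with $\sum\kappa_i\le1-1/L$. If some $\kappa_i\ge1/3$, we separate that sample from the rest. Otherwise we collect samples until their total weight first reaches $1/3$. One of the two sets, say $\mathcal K$, carries at least half of $\sum n_ih_i^{2s}$.

Let $Q_i$ be the counting measure of the $i$th design under (F), and let $dQ_i=n_ir_i\,dt$ under (R). Its total mass is $n_i$. Hence at least half of the cubes $J$ of side $h_i$ satisfy
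$$Q_i(J)\le2n_ih_i^d. \tag{3.14}$$
Fix a smooth function $\Psi\not\equiv0$ with support in $(0,1)^d$ and $|\Psi|\le1$. Let $t_J$ be the lower corner of $J$. Put $g=0$, $f_i=0$ for $i\notin\mathcal K$, and
$$f_i(t)=c_1h_i^s\sum_Jv_{iJ}\,\Psi\Big(\frac{t-t_J}{h_i}\Big)\qquad(i\in\mathcal K).$$
The sum runs over the cubes satisfying (3.14), and the $v_{iJ}$ are independent symmetric signs.

For small $c_1$ we have $f_i\in\mathcal H^s$ and $|f_i|\le1/2$, uniformly in $s\le p+1$. By the Cauchy–Schwarz inequality and the choice of $\mathcal K$,
$$\Big\|\sum_i\kappa_if_i\Big\|^2\le(1-1/L)\sum_i\kappa_i\|f_i\|^2 .$$
For every choice of signs this gives
$$NM^2\ge L^{-2}\sum_in_i\|f_i\|^2\ge c\,c_1^2\sum_in_ih_i^{2s}. \tag{3.15}$$

**The second moment.** Under (F) take standard normal errors. Under (R) take $Y_{ij}\in\{-1,1\}$ with conditional mean $f_i(t_{ij})$. Both choices satisfy (2.2). Let $\mathbb E_0$ refer to the model with $f=0$, which belongs to $\mathcal G_0$, and let $\mathcal L_f$ be the likelihood ratio with respect to it. Then
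$$\mathbb E_0\mathcal L_f\mathcal L_{f'}\le\exp\Big(\sum_i\int f_if_i'\,dQ_i\Big). \tag{3.16}$$
Under (F) this is an equality. Under (R) the left side equals $\prod_i(1+\int f_if_i'r_i)^{n_i}$.

Now let $h_i$ be the largest dyadic number not exceeding $h_i^*$. Let $\bar{\mathcal L}_s$ be the likelihood ratio averaged over the prior. By (3.11) and (3.15), this prior is supported on $\mathcal G_s(c\,c_1\rho(s,\ell))$.

Let $f'$ be an independent draw from the prior for smoothness $s'$, with bandwidths $h_i'$. Given $f'$, the exponent in (3.16) has the form $\sum v_{iJ}y_{iJ}$, where by (3.14)
$$|y_{iJ}|\le2c_1^2\,n_i\,h_i^{s+d}(h_i')^{s'}.$$
For each $i$ there are at most $h_i^{-d}$ terms. We use $\cosh y\le e^{y^2/2}$, and then the Cauchy–Schwarz inequality together with the last identity in (3.11):
$$\mathbb E_0\bar{\mathcal L}_s\bar{\mathcal L}_{s'}\le\exp\Big(2c_1^4\sum_in_i^2h_i^{2s+d}(h_i')^{2s'}\Big)\le\exp\Big(2c_1^4\,\ell\,\max_i(h_i/h_i')^{d/2}\Big). \tag{3.17}$$
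Finally, a mixture over $\mathcal G$ with likelihood ratio $\bar{\mathcal L}$ gives the usual bound
$$\mathcal R(\mathcal G)\ge1-\tfrac12\mathbb E_0|\bar{\mathcal L}-1|\ge1-\tfrac12(\mathbb E_0\bar{\mathcal L}^2-1)^{1/2}. \tag{3.18}$$

**Proof of Theorem 2.4(i).** Take $\ell=1$ and $c_1=Cx_N$, with $C$ so large that the prior is supported on $\mathcal G_s(x_N\rho(s))$. By (3.17), $\mathbb E_0\bar{\mathcal L}_s^2\le\exp(2c_1^4)\to1$. Now apply (3.18). □

**Proof of Theorem 2.7(i).** Take $\ell=\ell_N$ and $c_1=Cx_N$ as above. Let $\bar{\mathcal L}$ be the average of $\bar{\mathcal L}_s$ over $\lfloor\sqrt{\log N}\rfloor$ equally spaced points of $[s_0,s_1]$. For two such points $s<s'$ we have $S_s\ge S_{s'}\ge N^c$. Therefore
$$\frac{h_i}{h_i'}\le2\Big(\frac{\ell_N}{S_{s'}}\Big)^{\frac1{4s+d}-\frac1{4s'+d}}\le2\exp(-c\sqrt{\log N}).$$
By (3.17), each off-diagonal term of $\mathbb E_0\bar{\mathcal L}^2$ is at most $1+o(1)$, and each diagonal term is at most $(\log N)^{2c_1^4}$. Hence
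$$\mathbb E_0\bar{\mathcal L}^2\le1+o(1)+\frac{(\log N)^{2c_1^4}}{\lfloor\sqrt{\log N}\rfloor}\to1,$$
and (3.18) applies. □

**Proof of Theorem 2.5: the lower bound.** By passing to subsequences, we may assume that the same term of $\bar\rho$ is the larger one for all $N$. The first term is of order $\rho(s)$ and is covered by Theorem 2.4(i).

For the second term, use the prior with dyadic $h_i\in(1/(8n_i),1/(4n_i)]$ and a small fixed $c_1$. The cubes satisfying (3.14) then contain no point of sample $i$, so the data have exactly their null distribution. By (3.15), $M\ge cn^{-s}$. □

**Normal errors under (R).** In the proofs of Theorems 2.4(i) and 2.7(i), replace the binary responses by $\mathcal N(f_i(t),1-f_i^2(t))$ responses. Put $x=f_i(t)f_i'(t)$. A Gaussian integral shows that the factor $1+x$ contributed by one observation becomes
$$(1-x^2)^{-1/2}\exp\{x/(1+x)\}=1+\Lambda(x)+O(x^4),$$
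where $\Lambda$ is odd and $|\Lambda(x)|\le C|x|$.

The argument for (3.17) applies to $\Lambda(f_if_i')$, with a larger constant in the exponent. The remainder contributes at most the additional factor $\exp(C\sum_in_i\{h_i^{8s}+(h_i')^{8s'}\})$. This factor tends to one, because
$$\sum_in_ih_i^{8s}\le S_s(\ell/S_s)^{8s/(4s+d)}\to0$$
uniformly on compact subsets of $\{s>d/4\}$. This proves the claim in Remark 2.8. □
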